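\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\phat}{\widehat{p}}
\newcommand{\opt}{^{\star}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dkl}[2]{D_{\rm kl}\left(#1\,\Vert\,#2\right)}
\DeclareMathOperator{\tr}{tr}
\newcommand{\highlight}[1]{\begin{center}\fbox{\parbox{0.88\textwidth}{\centering\itshape #1}}\end{center}}

\begin{document}

\begin{center}
  {\LARGE Leaving One Observation Out Gives the Sharp\\[4pt]
  Regret Bound for Exchangeable Sequence Models}\\[12pt]
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  A sequence model should predict well on long contexts even when its beliefs
  about the environment are wrong. Ye and Namkoong formalize this for
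  exchangeable models with a regret bound of Clarke--Barron type, which has
  leading term $\frac d2\log T$ and an explicit constant. We give a short proof
  of their bound, including the full constant, under weaker assumptions. After
  the usual application of Jensen's inequality, symmetry reduces the loss on
  the whole sequence to the loss on one observation, which we evaluate by
  leaving that observation out. The argument needs no quadratic expansion of
  the sample log likelihood, no empirical Hessian, and no central limit
  theorem.
\end{abstract}

\section{Introduction}

A pre-trained sequence model is rarely deployed in an environment that it
describes exactly. A tutoring system, for example, may meet a student unlike
any in its training data. As the student answers more questions, we would
still like its predictions to become as good as those of the best student
profile it can represent. The total loss it incurs beyond that of the best
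profile is its \emph{regret}.

Ye and Namkoong~\cite{YeNa24} study this regret for exchangeable sequence
models with a $d$-dimensional latent parameter. Their main theorem, the length
generalization bound in their Section~4.1, controls the regret on $T$
observations by
\begin{equation}
  \label{eqn:intro}
  \frac d2\log\frac{T}{2\pi}+\log\frac{1}{\pi(\theta\opt)}
  +\frac12\log\det V-\frac12\tr(V^{-1}J).
\end{equation}
Here $\theta\opt$ is the best parameter, $\pi(\cdot)$ is the prior density,
$V$ is the Hessian of the population loss, and $J$ is the covariance of the
score.

The first three terms are easy to obtain. One applies Jensen's inequality with
a Gaussian weight centered at $\theta\opt$, and since the weight does not
depend on the data, only the population loss appears. The difficulty lies in
the negative trace term. To gain it, the center of the Gaussian must move with
the data, and the loss is then evaluated on the observations that chose the
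center.
\highlight{Can we account for this dependence without approximating the log
likelihood of the whole sequence?}

The proof in~\cite{YeNa24}, which adapts that of Clarke and
Barron~\cite{ClarkeBa90}, goes through such an approximation. It expands the
sample log likelihood to second order, controls the empirical Hessian, and
changes measure from the moving Gaussian to a fixed one in order to integrate
the remainder. It then bounds the contribution of large scores separately, and
takes limits in both $T$ and a truncation level.

We replace these steps with one comparison. The center is a symmetric function
of the data, so it suffices to study the loss on the first observation. If we
delete that observation from the center, independence is restored and the easy
calculation applies again. Putting it back moves the center by only $O(1/T)$,
so a first derivative measures the effect.
\highlight{Moving the center costs $\frac12\tr(V^{-1}J)$ on held-out data,
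while reusing the data gains $\tr(V^{-1}J)$. The difference is the last term
of~\eqref{eqn:intro}.}
The complete proof (Appendix~\ref{sec:proof}) takes about a page. Its tools
are the inequalities of Jensen and Chebyshev, the mean value theorem, and
dominated convergence.

Our contribution is the proof, and its ingredients have a long history. The
form of the bound, and the use of Jensen's inequality with a truncated
Gaussian shifted by the score, are due to Clarke and Barron~\cite{ClarkeBa90}.
The trace $\tr(V^{-1}J)$ is Takeuchi's correction~\cite{Takeuchi76}, and
Stone~\cite{Stone77} derived it as the gap between the in-sample and
leave-one-out losses of maximum likelihood. We apply Stone's idea to an
explicit projected average, for which it takes only a few lines to justify.
Reducing to one observation by symmetry is standard in the study of
algorithmic stability~\cite{BousquetEl02}, and Gaussians centered at stable
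estimators appear in PAC-Bayes bounds~\cite{RivasplataEtAl18}. We have not
found this combination used to prove~\eqref{eqn:intro}.

Several related works reach nearby conclusions. Lattimore and
Hutter~\cite{LattimoreHu14} extend the short fixed-center argument
of~\cite{ClarkeBa90} to dependent, well-specified sources; their bound omits
the trace term. Under misspecification, Kleijn and van der
Vaart~\cite{KleijnVa12} give local quadratic expansions that hold in
probability, and Bhattacharya and Pati~\cite{BhattacharyaPa20} bound the log
marginal likelihood with high probability, up to a term of order $d$.
Watanabe~\cite{Watanabe18} expands the log marginal likelihood in regular and
singular models using empirical process theory. The last three approaches all
control the sample log likelihood uniformly over a set of parameters, which is
the step we avoid.

\section{Preliminaries}
\label{sec:prelim}

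We work in the setting of~\cite[Section~4]{YeNa24}. The sequence model is a
mixture of i.i.d.\ laws,
\[
  \phat(y_{1:T})=\int\phat_\theta(y_{1:T})\,\pi(\theta)\,d\theta,
  \qquad \phat_\theta(y_{1:T})=\prod_{t=1}^T\phat_\theta(y_t).
\]
The prior $\pi$ is a probability density on $\R^d$ with support $\Theta$. The
likelihoods $\phat_\theta(y)$ are jointly measurable densities with respect to
a $\sigma$-finite measure $\nu$. We write
$\ell_\theta(y)=\log\phat_\theta(y)$ and
$\dot\ell_\theta=\nabla_\theta\ell_\theta$.

At test time, $Y,Y_1,Y_2,\ldots$ are i.i.d.\ from a law $Q$ with $\nu$-density
$q$, which may lie outside the model class. Let $\theta\opt$ minimize
$K(\theta):=\dkl{Q}{\phat_\theta}$ over $\Theta$, with $K(\theta\opt)<\infty$.
The regret is
\begin{equation}
  \label{eqn:regret}
  R_T:=\E\log\frac{\phat_{\theta\opt}(Y_{1:T})}{\phat(Y_{1:T})}
  =\E\log\frac{q(Y_{1:T})}{\phat(Y_{1:T})}-T\inf_{\theta\in\Theta}K(\theta).
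\end{equation}

\section{Length generalization}
\label{sec:length}

We first state the bound and check that it contains the theorem
of~\cite{YeNa24}. We then use location models to show that the constant cannot
be improved and that our assumptions are strictly weaker.

\subsection{Exchangeable models have logarithmic regret}

We ask for two derivatives of the population loss, but only one of the log
likelihood. Conditions of this type are familiar from
M-estimation~\cite[Theorem~5.23]{VanDerVaart98}.

\begin{assumption}
  \label{assumption:main}
  The following hold.
  \begin{enumerate}
  \item[(a)] The prior density $\pi$ is continuous and positive at $\theta\opt$.
  \item[(b)] For a positive definite matrix $V$, we have
    $K(\theta\opt+h)=K(\theta\opt)+\frac12h^\top Vh+o(\norm{h}^2)$ as $h\to0$.
  \item[(c)] There are a ball $\mathcal N$ centered at $\theta\opt$ and a
    function $G$ with $\E G(Y)^2<\infty$ such that, for $Q$-almost every $y$,
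    the map $\theta\mapsto\ell_\theta(y)$ is $G(y)$-Lipschitz on $\mathcal N$
    and is continuously differentiable on a neighborhood of $\theta\opt$. The
    latter neighborhood may depend on $y$.
  \end{enumerate}
\end{assumption}

Define
$J:=\E[\dot\ell_{\theta\opt}(Y)\dot\ell_{\theta\opt}(Y)^\top]$ and
$S_T:=T^{-1/2}\sum_{t=1}^T\dot\ell_{\theta\opt}(Y_t)$.

\begin{theorem}
  \label{thm:regret}
  Let Assumption~\ref{assumption:main} hold. Then
  $\E[S_T^\top V^{-1}S_T]=\tr(V^{-1}J)$ for every $T$, and as $T\to\infty$,
  \begin{equation}
    \label{eqn:main}
    R_T\le\frac d2\log\frac{T}{2\pi}+\log\frac1{\pi(\theta\opt)}
    +\frac12\log\det V-\frac12\tr(V^{-1}J)+o(1).
  \end{equation}
\end{theorem}
\noindent The proof is in Appendix~\ref{sec:proof}.

\paragraph{Recovering the theorem of Ye and Namkoong}
Their hypotheses imply Assumption~\ref{assumption:main}. They take $\pi$ to be
continuous and positive near $\theta\opt$, which gives~(a) and makes
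$\theta\opt$ an interior minimizer. They take $K$ to have a positive definite
Hessian $V$ there, which gives~(b). Finally, they take the likelihood to be
twice continuously differentiable at $\theta\opt$, with a square-integrable
score and square-integrable envelopes
\[
  M_{jk}(y):=\sup_{\norm{\theta-\theta\opt}<\delta}
  \left|\partial_{\theta_j}\partial_{\theta_k}\ell_\theta(y)\right|
\]
for some $\delta>0$. By the mean value theorem, (c) then holds on the ball of
radius $\delta$ with $G=\norm{\dot\ell_{\theta\opt}}+\delta\sum_{j,k}M_{jk}$.
We do not need their further assumption that $J$ is invertible.

Dividing~\eqref{eqn:main} by $T$ and using~\eqref{eqn:regret} gives their
conclusion:
\begin{align*}
  \limsup_{T\to\infty}\bigg(&\frac1T\E\log\frac{q(Y_{1:T})}{\phat(Y_{1:T})}
  -\frac d{2T}\log\frac T{2\pi}+\frac1{2T}\E[S_T^\top V^{-1}S_T]\\
  &-\frac1T\log\frac1{\pi(\theta\opt)}-\frac1{2T}\log\det V\bigg)
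  \le\inf_{\theta\in\Theta}\dkl{Q}{\phat_\theta}.
\end{align*}
In this normalized form the correction terms all tend to zero, so the display
alone does not identify the constant. The stronger
inequality~\eqref{eqn:main} is the one their proof is designed to give, and
it is the one we prove.

By the chain rule, the one-step predictions
$\phat_t=\phat(\cdot\mid Y_{1:t})$ satisfy
\[
  \frac1T\sum_{t=0}^{T-1}\E\,\dkl{Q}{\phat_t}
  =K(\theta\opt)+\frac{R_T}{T}
  \le\inf_{\theta\in\Theta}\dkl{Q}{\phat_\theta}+O\!\left(\frac{\log T}T\right).
\]
Tasks with i.i.d.\ covariates $X_t\sim P_X$ are also covered. We apply
Theorem~\ref{thm:regret} to the pairs $(X_t,Y_t)$, viewing
$\phat_\theta(y\mid x)$ and $q(y\mid x)$ as densities with respect to
$P_X\otimes\nu$.

\subsection{Case study: location models}

\paragraph{Gaussian likelihood}
Take $\phat_\theta=N(\theta,I)$ and $\pi=N(0,\tau^2I)$. Let $Q$ have mean
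$\mu$ and covariance $\Sigma$, with $K(\mu)<\infty$. Then $\theta\opt=\mu$,
$V=I$, and $J=\Sigma$. Writing $\bar Y$ for the sample mean, a Gaussian
integral gives
\[
  \log\frac{\phat_\mu(Y_{1:T})}{\phat(Y_{1:T})}
  =\frac d2\log(1+T\tau^2)+\frac{T\norm{\bar Y}^2}{2(1+T\tau^2)}
  -\frac T2\norm{\bar Y-\mu}^2.
\]
Taking expectations,
\[
  R_T=\frac d2\log(T\tau^2)+\frac{\norm{\mu}^2}{2\tau^2}-\frac12\tr\Sigma+o(1).
\]
This is the right side of~\eqref{eqn:main}, so the bound is attained, whether
or not $Q$ is Gaussian.

\paragraph{Laplace likelihood}
Take $\phat_\theta(y)=\frac12e^{-|y-\theta|}$ on $\R$. Suppose that $q$ and
$\pi$ are continuous and positive at the median $\theta\opt$ of $Q$, and that
$K(\theta\opt)<\infty$. The kink at $\theta=y$ rules out the second-derivative
envelopes of~\cite{YeNa24}. However,
\[
  K(\theta)-K(\theta\opt)=\int_{\theta\opt}^\theta\big(2Q(Y\le u)-1\big)\,du,
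\]
so Assumption~\ref{assumption:main} holds with $V=2q(\theta\opt)$ and $G=1$.
Theorem~\ref{thm:regret} therefore applies, with $J=1$.

\section{Discussion}

The constant in the regret bound comes from two local quantities: the
curvature of the population loss, and the influence of one observation on the
average score. Treating them separately removes the need for any curvature of
the sample loss.

Like the theorem of~\cite{YeNa24}, our result is an upper bound in expectation
for a finite-dimensional latent parameter. A matching lower bound would need
assumptions away from $\theta\opt$, since other parts of $\Theta$ can also
contribute to the mixture. We neither use nor revisit the almost sure limit
theorems that appear elsewhere in~\cite{YeNa24}.

\appendix

\section{Proof of Theorem~\ref{thm:regret}}
\label{sec:proof}

The change of variables $\theta\mapsto V^{1/2}(\theta-\theta\opt)$ divides the
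prior density by $\sqrt{\det V}$ and multiplies the score by $V^{-1/2}$. It
preserves Assumption~\ref{assumption:main} and both claims, so we take
$\theta\opt=0$ and $V=I$. Write
\[
  f_t(\theta):=\ell_0(Y_t)-\ell_\theta(Y_t),\qquad
  s_t:=\dot\ell_0(Y_t)=-\nabla f_t(0).
\]
By~(c), $|f_t(\theta)|\le G(Y_t)\norm{\theta}$ on $\mathcal N$ and
$\norm{s_t}\le G(Y_t)$. Since $\E f_t(\theta)=K(\theta)-K(0)$, dominated
convergence and~(b) give $\E s_t=-\nabla K(0)=0$. Hence
$\E\norm{S_T}^2=\E\norm{s_1}^2=\tr J$, which is the first claim.

Let $B_T$ be the closed ball of radius $T^{-1/4}$ about $0$. Let $\Pi$ be the
Euclidean projection onto $B_T$, which is $1$-Lipschitz and fixes $0$. Define
the center and its leave-one-out version by
\[
  m:=\Pi\bigg(\frac1T\sum_{t=1}^Ts_t\bigg),\qquad
  m':=\Pi\bigg(\frac1T\sum_{t=2}^Ts_t\bigg).
\]
Each of the two averages inside $\Pi$ has expected squared norm at most
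$\tr J/T$.

Independently of the data, let $U$ be $N(0,I/T)$ conditioned to lie in $B_T$.
Its density on $B_T$ is $c_T^{-1}e^{-T\norm{u}^2/2}$, and
\[
  c_T=(1+o(1))(2\pi/T)^{d/2},\qquad \E U=0,\qquad T\,\E\norm{U}^2\le d.
\]
Both $m+U$ and $m'+U$ lie in $2B_T$, and $\pi_T:=\inf_{2B_T}\pi\to\pi(0)$
by~(a). We take $T$ large enough that $2B_T\subset\mathcal N$ and $\pi_T>0$.
Every loss below is then integrable.

\paragraph{Reducing to one observation}
Restricting the mixture to $m+B_T$ gives
\[
  \frac{\phat(Y_{1:T})}{\phat_0(Y_{1:T})}
  \ge\pi_T\int_{B_T}e^{-\sum_tf_t(m+u)}\,du
  =\pi_Tc_T\,\E\Big[e^{T\norm{U}^2/2-\sum_tf_t(m+U)}\Bigm|Y_{1:T}\Big].
\]
Take logarithms, apply Jensen's inequality, and average over the data. Because
$m$ is symmetric in $Y_1,\ldots,Y_T$, the terms $f_t(m+U)$ all have the same
expectation. Therefore
\begin{equation}
  \label{eqn:one}
  R_T\le\log\frac1{\pi_Tc_T}-\frac T2\E\norm{U}^2+T\,\E f_1(m+U).
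\end{equation}

\paragraph{Leaving the observation out}
The point $m'+U$ is independent of $Y_1$ and lies in the shrinking ball
$2B_T$. By~(b),
\begin{align}
  T\,\E f_1(m'+U)&=T\,\E[K(m'+U)-K(0)]
  =(1+o(1))\frac T2\E\norm{m'+U}^2\nonumber\\
  &\le\frac12\tr J+\frac T2\E\norm{U}^2+o(1).
  \label{eqn:out}
\end{align}
The last step uses $\E[U^\top m']=0$, $T\,\E\norm{m'}^2\le\tr J$, and
$T\,\E\norm{U}^2\le d$.

\paragraph{Putting the observation back}
Set $\Delta_T:=T\,[f_1(m+U)-f_1(m'+U)]$. Since
$\norm{m-m'}\le\norm{s_1}/T$, condition~(c) gives
$|\Delta_T|\le G(Y_1)^2$.

By Chebyshev's inequality, the averages defining $m$ and $m'$ both lie in
$B_T$ with probability at least $1-2\tr J/\sqrt T$. On this event,
$m-m'=s_1/T$. For almost every value of $Y_1$, the function $f_1$ is
continuously differentiable on $2B_T$ once $T$ is large. The mean value theorem
then gives, on the same event,
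\[
  \big|\Delta_T+\norm{s_1}^2\big|
  \le\norm{s_1}\sup_{\theta\in2B_T}\norm{\nabla f_1(\theta)-\nabla f_1(0)}.
\]
The right side depends only on $Y_1$ and $T$, and tends to zero almost surely.
Thus $\Delta_T\to-\norm{s_1}^2$ in probability. As $G(Y_1)^2$ is integrable,
dominated convergence yields $\E\Delta_T\to-\tr J$, that is,
\begin{equation}
  \label{eqn:back}
  T\,\E f_1(m+U)=T\,\E f_1(m'+U)-\tr J+o(1).
\end{equation}

Substitute~\eqref{eqn:back} and~\eqref{eqn:out} into~\eqref{eqn:one}. The
terms in $\E\norm{U}^2$ cancel, leaving
\[
  R_T\le\log\frac1{\pi_Tc_T}-\frac12\tr J+o(1)
  =\frac d2\log\frac T{2\pi}+\log\frac1{\pi(0)}-\frac12\tr J+o(1).
\]
This is~\eqref{eqn:main} with $\theta\opt=0$ and $V=I$. \qed

\end{document}
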